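# The linearised Bregman iteration has no computable convergence rate for a fixed quadratic inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning, Betcke, Ehrhardt and Schönlieb proved that the linearised Bregman iteration converges for smooth non-convex energies under a Kurdyka–Łojasiewicz assumption. We show that their theorem cannot be made effective. We construct one finite-dimensional forward operator $K$, a polynomial map of degree two, and one regulariser, a nuclear norm plus an absolute value. The iteration is applied to $\frac12\|K(u)-f\|^2$, from zero and in exact arithmetic, with any sufficiently small rational stepsize and any positive rational regularisation weight. It converges for all the data we consider. Yet it is undecidable, given rational data $f$ in the range of $K$, whether the residual ever falls below one. Neither the limit nor a rate of convergence can be computed from $f$. For affine $K$ an explicit rate is known, so degree two is the least possible.

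## 1 Introduction

The linearised Bregman iteration was designed for linear inverse problems with sparse or low-rank solutions [18, 9]. For convex energies it decreases the energy at an explicit rate $O(1/k)$ [11], and for linear $\ell^1$ problems it converges linearly [14]. Benning, Betcke, Ehrhardt and Schönlieb [5] extended the method to non-convex energies and proved convergence to a critical point by means of the Kurdyka–Łojasiewicz (KL) inequality. Their smoothness assumption was later relaxed in [19].

The convergence theorem of [5] does not say how long one has to wait. This matters because the method is stopped by the discrepancy principle and, as noted in [5], the energy may stall for a while. A user who observes a plateau would like to know whether it is the last one. The usual KL rates [3] do not help, since their constants depend on the trajectory.

Our main contribution, Theorem 4.8, is an example in which no algorithm can answer this question. The forward operator is quadratic, as in the blind deconvolution and parallel MRI models of [5]. The regulariser is a sum of nuclear norms, as in their classification model, and acts on some of the unknowns. Operator, regulariser and starting point are fixed, and the data encode the input of a counter machine. If the machine runs forever, the residual stays at or above $1$. If it halts, the residual drops below $1/2$. The same data work for any prescribed compact set of small stepsizes and positive weights, and for a neighbourhood of the initial state.

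Earlier negative results for Bregman methods concern the failure of convergence for functions that are not tame [6, 1]. The construction in [1] also uses inactive coordinates that accumulate gradients. Our example is semi-algebraic and converges. The closest undecidability result that we know is due to Andrade, Frongillo and Piliouras [2], who show that continuous-time replicator dynamics in matrix games are Turing complete. Those dynamics need not decrease an energy, and in discrete time [2] obtains only computations of bounded length. Šíma and Orponen [17] simulate finite computations by systems with a Lyapunov function, in a dimension that grows with the memory used. Korda [13] proves that Lyapunov stability of general polynomial vector fields is undecidable. The barriers of [4] come from inexact input, whereas our input is exact.

We borrow the alternating clock of Branicky [8], the idea of robust polynomial simulation from Graça, Campagnolo and Buescu [12], and the idea of compactifying such a simulation from [10]. The main work is to make a convergent descent method carry out the simulation, at a constant stepsize and for all time, and reveal the outcome in its residual.

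Section 2 explains the mechanism informally, and Section 3 defines the inverse problem. The main result is proved in Section 4 and applied to early stopping in Section 5. Section 6 lists open questions. The appendix contains the simulation of counter machines.

## 2 Motivation

Nothing in this section is used as a proof. Write matrices with two columns as

$$U=\begin{pmatrix}1+e&x\\ v&y\end{pmatrix},\qquad e,x\in\mathbb R,\quad v,y\in\mathbb R^m, \tag{2.1}$$

and let $\bar U$ be the matrix with $e=x=0$ and $v=y=0$. For the regulariser $\alpha\|U\|_*$ and stepsize $\tau$, the iteration accumulates negative gradients in a matrix $Z$. It obtains $U$ by soft-thresholding the singular values of $Z$ at $\lambda=\tau\alpha$. If $U$ has rank one and is close to $\bar U$, then

$$Z\approx(1+\lambda)\begin{pmatrix}1&x+\langle v,p\rangle\\ v+xp&-p\end{pmatrix}$$

for some $p\in\mathbb R^m$. Thresholding discards $p$, so $p$ can move at no cost in energy. We use it as memory.

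Given a polynomial vector field $V$ and a large integer $N$, consider the energy

$$\tfrac12e^2+\tfrac1Nx^N+\tfrac12x^{N-3}\|v\|^2+x^{N-2}\langle y-xv,V(v/x^2)\rangle .$$

The second term moves $x>0$ slowly towards zero. Because of the entry $v+xp$, this motion pushes $v$ in the direction $p$. The third term pushes back, and the two effects balance when $v/x^2\approx p$. The energy can therefore read the memory. The last term writes to it: its gradient is normal to the rank-one matrices and moves $p$ in the direction $V(p)$.

In the time $s=\log(1/x)$, which tends to infinity, $p$ follows $p'=V(p)$ with exponentially small errors, while $U$ converges. It remains to let $V$ run a machine, to add a switch that responds to halting, and to obtain the energy from a quadratic operator.

## 3 Linearised Bregman iteration for a quadratic inverse problem

Norms are Euclidean or Frobenius unless marked otherwise, and $v^{(1)}$ denotes the first entry of $v$. For a constant stepsize $\tau$, the method of [5] produces iterates $u^k$ and subgradients $q^k\in\partial R(u^k)$. In terms of the *state* $z^k=u^k+\tau q^k$ it reads

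$$u^k=(\mathrm{Id}+\tau\partial R)^{-1}(z^k),\qquad z^{k+1}=z^k-\tau\nabla E(u^k). \tag{3.1}$$

**Theorem 3.1** ([5]). *Let $E$ be bounded below, with bounded level sets and an $L$-Lipschitz gradient. Let $R$ be convex and Lipschitz, let $0<\tau<2/L$, and suppose that $E(u)+R(u)+R^*(q)-\langle u,q\rangle$ is a KL function of $(u,q)$. Then $E(u^k)$ is non-increasing, and $(u^k)$ has finite length and converges to a critical point of $E$.*

The KL assumption holds if $E$ and $R$ are semi-algebraic [7].

**Definition 3.2** (The inverse problem). Fix integers $m\ge1$ and $M\ge6$. Let $\mathcal I$ be the set of monomials in $\chi=(x,v,y)$ of degree between $2$ and $M$, and put $I_0=x^{M-4}v^{(1)}$. Factorise each $I\in\mathcal I$ as $I=I'I''$ with non-constant factors. The unknown is

$$u=(U,b,\omega),\qquad \omega=(w_0,w,c),$$

with $U$ as in (2.1), $b,w_0\in\mathbb R$ and $w,c\in\mathbb R^{\mathcal I}$. For a monomial $I$ of degree one, $w_I$ stands for the corresponding entry of $\chi$. Define

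$$K(u)=\Big(1+e,\ \ w_0-ex,\ \ (w_I-w_{I'}w_{I''})_{I\in\mathcal I},\ \ c,\ \ \langle c,w\rangle-b\,w_{I_0},\ \sum_{\deg I=M}w_I^2,\ \ b^2\Big).$$

The set of data $\mathcal F$ consists of the vectors

$$f=(1,\ \epsilon,\ 0,\ \bar c,\ 0,\ 0,\ 1),\qquad 0\le\epsilon\le1,\quad\|\bar c\|\le1 .$$

The energy and the regulariser are

$$E(u)=\tfrac12\|K(u)-f\|^2,\qquad R(u)=\alpha\big(\|U\|_*+|b|\big).$$

We call the entries of $K(u)-f$ *residuals*. Put $\bar\omega=(\epsilon,0,\bar c)$. Then $K(\bar U,1,\bar\omega)=f$, so all the data lie in the range of $K$. At $\bar u=(\bar U,0,\bar\omega)$, only the last residual is non-zero.

The state has the form $z=(Z,\zeta,\omega)$. With $\lambda=\tau\alpha$, we have $b=\operatorname{sign}(\zeta)(|\zeta|-\lambda)_+$ and $U=\operatorname{shrink}(Z)$, where shrink replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$ [9]. Being a proximal map, shrink is monotone and non-expansive.

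**Proposition 3.3.** *There is $\tau_0\in(0,1/20]$, depending only on $m$ and $M$, such that the conclusions of Theorem 3.1 hold whenever $f\in\mathcal F$, $0<\tau\le\tau_0$, $\alpha>0$ and $E(u^0)\le3$.*

*Proof.* Suppose that $K(u)$ ranges over a bounded set. Then $e,b,c$ are bounded, and induction gives $w_{x^i}=x^i+O(1+|x|^{i-1})$. Since $w_{x^M}$ is bounded, so is $x$. The same applies to every entry of $\chi$, and then $w$ and $w_0$ are bounded too. Hence one open ball contains the sets $\{E\le3\}$ for all $f\in\mathcal F$.

Take a semi-algebraic $C^2$ function $\vartheta$ with compact support and values in $[0,1]$ that equals $1$ on this ball. The function $\tilde E=\vartheta E+(1-\vartheta)(4+\|u\|^2)$ satisfies the assumptions of Theorem 3.1, with $L$ independent of $f$. For $\tau\le1/L$ its iterates remain in $\{\tilde E\le3\}=\{E\le3\}$, so they are also the iterates for $E$. ∎

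Note that $E(0)\le2$.

## 4 An undecidability result

We need a vector field that computes correctly despite exponentially decaying errors. The following proposition is proved in the appendix.

**Proposition 4.1** (A robust machine). *There are an undecidable set $\mathcal H\subset\mathbb N$ and integers $m,D$ with the following property. For each $\gamma\in(0,1)$ there is a polynomial vector field $G$ on $\mathbb R^m$, of degree at most $D$ and with rational coefficients. For each $\eta>0$ there are then computable sequences of rational vectors $a_j$, with $\|a_j\|\le1$, and rational numbers $\delta_j\in(0,1)$, such that every locally Lipschitz curve on $[0,\bar s]$ or $[0,\infty)$ with*

$$\|p(0)\|\le\delta_j,\qquad\|p'(s)-G(a_j+p(s))\|\le\delta_j\exp(-s/2)\quad\text{a.e.} \tag{4.1}$$

*satisfies the following.*

*(a) $\|p(s)\|\le\gamma/2$ and $\int_0^sp^{(1)}\ge-\eta$ for all $s$.*

*(b) If $j\notin\mathcal H$, then $\int_0^sp^{(1)}\le\eta$ for all $s$.*

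*(c) If $j\in\mathcal H$ and the curve is defined on $[0,\infty)$, then $\int_0^sp^{(1)}\to\infty$.*

Take this $m$ and set $M=2D+6$ and $N=2M$. This fixes $K$ and $\tau_0$. Now let $\mathcal P\subset(0,\tau_0]\times(0,\infty)$ be a compact set of parameters $(\tau,\alpha)$. Put $\gamma=\min_{\mathcal P}\lambda/(1+\lambda)$ and take the corresponding $G$. For $\|a\|\le1$ let $V=G(a+\cdot)$ and

$$P(\chi)=\beta\Big(\tfrac1Mx^M+\tfrac12x^{M-3}\|v\|^2+x^{M-2}\langle y-xv,V(v/x^2)\rangle\Big).$$

This is a polynomial whose monomials lie in $\mathcal I$. *The data vector $\bar c$ will be its vector of coefficients.* Fix a rational $\beta>0$ such that $\|\bar c\|\le1$ for all $\|a\|\le1$, and set $\eta=\beta\gamma/4$.

In this section, constants in $O(\cdot)$ and thresholds for smallness are uniform in $(\tau,\alpha)\in\mathcal P$, in $a$ and $\epsilon$, and in the iteration index. All runs have $E(u^0)\le3$. A superscript $+$ denotes the next iterate and $\Delta$ the increment. Components of $u^k$ and $z^k$ carry $k$ as a subscript.

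### 4.1 The iteration near $\bar u$

For $\theta=(e,x,v,p)$, let $U(\theta)$ be the rank-one matrix (2.1) with $y=xv/(1+e)$, and define

$$\Phi(\theta)=\Big(1+\frac{\lambda}{\|U(\theta)\|}\Big)U(\theta)-(1+\lambda)\begin{pmatrix}\langle y,p\rangle&-\langle v,p\rangle\\-xp&(1+e)p\end{pmatrix}. \tag{4.2}$$

**Lemma 4.2** (Coordinates). *Let $(e,x,v)$ be small and $\|p\|\le3\gamma/4$. Then $\operatorname{shrink}(\Phi(\theta))=U(\theta)$. For every small matrix $H$ we have $\Phi(\theta)+H=\Phi(\theta')$ with $\theta'=\theta+D\Phi(\theta)^{-1}H+O(\|H\|^2)$.*

*Proof.* The matrix $U(\theta)$ and the last matrix in (4.2) are, respectively,

$$\frac1{1+e}\begin{pmatrix}1+e\\v\end{pmatrix}(1+e,\ x)\qquad\text{and}\qquad\frac1{1+e}\begin{pmatrix}-\langle v,p\rangle\\(1+e)p\end{pmatrix}(-x,\ 1+e).$$

Their column factors are orthogonal, and so are their row factors. The singular values of $\Phi(\theta)$ are therefore $\|U(\theta)\|+\lambda$ and a number close to $(1+\lambda)\|p\|\le3\lambda/4$. This proves the first claim. Next,

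$$D\Phi(0,0,0,p)\,\dot\theta=\begin{pmatrix}\dot e&(1+\lambda)(\dot x+\langle p,\dot v\rangle)\\(1+\lambda)(\dot v+\dot xp)&-(1+\lambda)(\dot p+\dot ep)\end{pmatrix}. \tag{4.3}$$

This map is invertible because $\|p\|<1$. The inverse function theorem and compactness give the second claim. ∎

We now eliminate $\omega$. Let $E_0(U,\omega)=E(U,0,\omega)$. At $(\bar U,\bar\omega)$ all its non-constant residuals vanish. Its gradient there is zero, the mixed block of its Hessian is zero, and the $\omega$-block is

$$A=\operatorname{diag}(1,\ \mathrm{Id}+\bar c\bar c^T,\ \mathrm{Id}),\qquad \mathrm{Id}\preceq A\preceq2\,\mathrm{Id}.$$

The implicit function theorem gives a smooth map $\omega^*(U)$ near $\bar U$ with

$$\nabla_\omega E_0(U,\omega^*(U))=0,\qquad\omega^*(\bar U)=\bar\omega,\qquad D\omega^*(\bar U)=0 .$$

For a state with $Z=\Phi(e,x,v,p)$ and $x>0$, put

$$\xi=v/x^2,\qquad d=\xi-p,\qquad\phi=(e,\ \omega-\omega^*(U)),\qquad\mathcal E=x^N+x\|\phi\| .$$

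We call the state *admissible* if

$$0<x\le\bar x,\qquad\|p\|\le\gamma/2,\qquad\|\xi\|\le1,\qquad\|\phi\|\le x,\qquad|b|\le x^{M+1}.$$

Here $\bar x$ is a constant, chosen small enough for the lemmas below. Finally, set

$$\nu=\frac{\beta}{M(1+\|\bar c\|^2)},\qquad h=\frac{\tau\beta\nu}{1+\lambda}.$$

Both are bounded and bounded away from zero.

**Lemma 4.3** (The gradient). *At an admissible state, all residuals except the last are $O(x^M+\|\phi\|)$, and*

$$\nabla_UE=\begin{pmatrix}e&\beta\nu x^{N-1}\\ \beta\nu x^{N-1}(\xi-V(\xi))&\ \beta\nu x^{N-2}V(\xi)+O(x^{N-1})\end{pmatrix}+O(\mathcal E), \tag{4.4}$$

$$\nabla_\omega E=A(\omega-\omega^*(U))+O(x^{N-1}+\mathcal E), \tag{4.5}$$

$$\langle c,w\rangle=\nu x^M+O(x^{M+1}+\|\phi\|),\qquad w_{I_0}=x^{M-2}\xi^{(1)}+O(x^M+\|\phi\|). \tag{4.6}$$

*Proof.* We have $v=O(x^2)$ and $y-xv=O(x^4)$. Hence $P=\beta x^M/M+O(x^{M+1})$ and

$$\partial_xP=\beta x^{M-1}+O(x^M),\quad\nabla_vP=\beta x^{M-1}(\xi-V(\xi))+O(x^M),\quad\nabla_yP=\beta x^{M-2}V(\xi).$$

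First let $b=0$ and $\omega=\omega^*(U)$, so that $\omega-\bar\omega=O(x^2)$. Replace $(w_0,w)$ by the residuals $r_0=w_0-ex-\epsilon$ and $r_I=w_I-w_{I'}w_{I''}$. This change of variables is triangular. It does not alter the partial gradient in $U$, because $\nabla_\omega E_0=0$.

We have $w=W(\chi,r)$ for a polynomial map $W$, where $W(\chi,0)$ is the vector of monomials and $\partial_rW=\mathrm{Id}+O(x)$. With $\Pi=\langle c,W\rangle$ and $\Sigma=\sum_{\deg I=M}W_I^2=O(x^N+\|r\|^2)$,

$$2E_0=1+e^2+r_0^2+\|r\|^2+\|c-\bar c\|^2+\Pi^2+\Sigma^2 .$$

Stationarity in $(r_0,c,r)$ gives

$$r_0=0,\qquad c=\bar c-\Pi W,\qquad r=-\Pi\bar c+O(x|\Pi|+x^N).$$

Inserting these into the definition of $\Pi$ yields $\Pi=P-\|\bar c\|^2\Pi+O(x|\Pi|+x^N)$. Thus $\Pi=\nu x^M+O(x^{M+1})$, and both $r$ and $c-\bar c$ are $O(x^M)$. It follows that $\partial_eE_0=e$ and

$$\nabla_\chi E_0=\Pi\,(\partial_\chi W)^Tc+O(\Sigma)=\Pi\,\nabla P+O(x^N).$$

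This proves the lemma in the special case.

Now move $\omega$ by $O(\|\phi\|)$ to its actual value. The residuals and $w$ change by $O(\|\phi\|)$. Along the way, the Hessian of $E_0$ is within $O(x)$ of its value at $(\bar U,\bar\omega)$. So $\nabla_UE_0$ changes by $O(x\|\phi\|)$, and $\nabla_\omega E_0=A(\omega-\omega^*)+O(x\|\phi\|)$.

Finally, $b$ does not enter $\nabla_UE$. It changes $\nabla_\omega E$ by $O(|b|(|w_{I_0}|+|\langle c,w\rangle|))=O(x^{N-1}+\mathcal E)$, and the residuals other than the last by $O(x^{M+1})$. ∎

**Lemma 4.4** (One step). *At an admissible state, with $S=(\mathrm{Id}-pp^T)^{-1}$,*

$$\begin{aligned}\Delta x&=-hx^{N-1}(1-\langle p,Sd\rangle)+O(\mathcal E),&\Delta v&=-hx^{N-1}Sd+O(\mathcal E),\\ \Delta p&=hx^{N-2}V(\xi)+O(x^{N-1}+\|\phi\|),\quad&\|\phi^+\|&\le(1-\tau/2)\|\phi\|+O(x^{N-1}).\end{aligned}$$

*Proof.* Since $\|\nabla_UE\|^2=O(\mathcal E)$, Lemma 4.2 gives $\Delta\theta=-\tau D\Phi(\theta)^{-1}\nabla_UE+O(\mathcal E)$. Put $\dot p=hx^{N-2}V(\xi)$. The map $\Phi$ is affine in $p$, and (4.2) and (4.4) show that

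$$-\tau\nabla_UE=\partial_p\Phi(\theta)\dot p-\tau\begin{pmatrix}e&\beta\nu x^{N-1}\\ \beta\nu x^{N-1}\xi&O(x^{N-1})\end{pmatrix}+O(\mathcal E).$$

The first term contributes exactly $(0,0,0,\dot p)$ to $\Delta\theta$. The second has size $O(x^{N-1}+\|\phi\|)$, so we may apply the inverse of (4.3) to it at the cost of an error $O(\mathcal E)$. The identity

$$\begin{pmatrix}1&p^T\\p&\mathrm{Id}\end{pmatrix}\begin{pmatrix}1-\langle p,Sd\rangle\\Sd\end{pmatrix}=\begin{pmatrix}1\\ \xi\end{pmatrix}$$

then gives the first three formulas, together with $e^+=(1-\tau)e+O(\mathcal E)$.

Moreover, $\|\Delta U\|\le\|\Delta Z\|=O(x^{N-2}+\|\phi\|)$ and $D\omega^*=O(x)$. By (4.5),

$$\omega^+-\omega^*(U^+)=(\mathrm{Id}-\tau A)(\omega-\omega^*(U))+O(x^{N-1}+x\|\phi\|),$$

which proves the last formula. ∎

We call an admissible state *tuned* if

$$\|\phi\|<x^{N-5/4}\qquad\text{and}\qquad\|d\|<\sqrt x. \tag{4.7}$$

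**Lemma 4.5** (Tracking). *After a tuned state we have $0<x^+<x$, and (4.7) holds again. With $\Delta s=\log(x/x^+)$,*

$$\Delta s=hx^{N-2}(1+O(\sqrt x)),\qquad\Delta p=\Delta s\,\big(V(p)+O(\sqrt x)\big),$$

$$\Delta\zeta=\frac{1+\lambda}{\beta}\,\Delta s\,\big(p^{(1)}+O(\sqrt x)\big)+2\tau b(1-b^2).$$

*In particular, the next state is tuned if $\|p^+\|\le\gamma/2$ and $|b^+|\le(x^+)^{M+1}$.*

*Proof.* Here $\mathcal E=O(x^{N-1/4})$, so Lemma 4.4 gives the formulas for $\Delta s$ and $\Delta p$. It also gives

$$d^+=(\mathrm{Id}-hx^{N-3}S)d+O(x^{N-9/4}).$$

Since $\mathrm{Id}\preceq S\preceq\frac43\mathrm{Id}$, we obtain

$$\|d^+\|\le\sqrt x\,\big(1-hx^{N-3}+O(x^{N-11/4})\big),\qquad\|\phi^+\|\le x^{N-5/4}\big(1-\tau/2+O(x^{1/4})\big).$$

As $x^+/x=1-O(x^{N-2})$, both inequalities in (4.7) persist. The formula for $\Delta\zeta$ follows from (4.6) and

$$-\partial_bE=(\langle c,w\rangle-bw_{I_0})\,w_{I_0}+2b(1-b^2). \tag{4.8}$$

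∎

### 4.2 Entering and leaving the plateau

**Lemma 4.6** (Start from zero). *Let $\epsilon>0$ be small. For $z^0=0$, and for all $z^0$ in some neighbourhood of $0$, the iteration reaches a tuned state at an index $k_1$. At that index, $x$, $p$ and $\zeta$ are $O(\epsilon)$. Moreover, $b_k=0$ for $k\le k_1$.*

*Proof.* Let $z^0=0$ and $k_1=2\lceil\epsilon^{-1/4}\rceil$. Denote the first row of $Z$ by $(Z_{11},Z_{12})$ and the remaining rows by $\tilde Z$. Put

$$\psi=1+\lambda-Z_{11},\qquad\varrho=\epsilon-w_0,\qquad\Gamma=(1+\lambda)^2+1.$$

We show by induction on $k\le k_1$ that

$$|Z_{12}|,|\varrho|\le2\exp(\Gamma)\epsilon,\quad\|\tilde Z\|\le\epsilon^2,\quad\|w\|,|\zeta|\le\epsilon,\quad\|c\|\le2,\quad-1\le\psi\le1+\lambda. \tag{4.9}$$

Under (4.9) we have $b=0$. Compare $Z$ with the matrix obtained by setting $\tilde Z=0$. Since shrink is non-expansive,

$$e=-\min(\psi,1)+O(\epsilon^2),\qquad x=\kappa_kZ_{12}+O(\epsilon^2),\qquad\|(v,y)\|\le\|\tilde Z\|,$$

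where $\kappa_k=(1-\lambda/\|(Z_{11},Z_{12})\|)_+\in[0,1]$, read as $0$ for a zero row.

The update of $w$ is $w^+=(\mathrm{Id}-\tau(\mathrm{Id}+cc^T))w+O(\epsilon^2)$, so $w=O(\epsilon^2)$. Consequently

$$c^+-\bar c=(1-\tau)(c-\bar c)+O(\epsilon^4),\qquad\Delta\tilde Z=O(\epsilon^3),\qquad\Delta\zeta=O(\epsilon^4).$$

In particular $\tilde Z=O(\epsilon^{11/4})$. Next, $\psi^+=\psi-\tau\min(\psi,1)+O(\epsilon^2)$, whence

$$-O(\epsilon^2)\le\psi_k\le(1+\lambda)\Big(1-\frac\tau{1+\lambda}\Big)^k+O(\epsilon^2).$$

The numbers $g_k=\min((\psi_k)_+,1)$ therefore satisfy $\tau\sum g_k\le\Gamma$ on the range considered. The two remaining updates are

$$\begin{pmatrix}\varrho^+\\Z_{12}^+\end{pmatrix}=\begin{pmatrix}1-\tau&\tau g_k\kappa_k\\ \tau g_k&1-\tau g_k^2\kappa_k\end{pmatrix}\begin{pmatrix}\varrho\\Z_{12}\end{pmatrix}+O(\epsilon^2),$$

with initial value $(\epsilon,0)$. These matrices are non-negative, with row sums at most $1+\tau g_k$. Their products thus have row sums at most $\exp(\Gamma)$, and the errors contribute $O(\epsilon^{7/4})$ in total. This closes the induction.

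Since $g_0=1$, non-negativity also gives $Z_{12}\ge\tau\exp(-2\Gamma)\epsilon-O(\epsilon^{7/4})$ for $k\ge1$. For $k_1/2\le k\le k_1$, the recursions show that $e$ and $\omega-\bar\omega$ are $O(\epsilon^2)$, and that $x$ lies between two positive multiples of $\epsilon$. Also $Z=\Phi(0)+O(\epsilon)$, so $Z=\Phi(\theta)$ with $p=O(\epsilon)$ by Lemma 4.2. Hence $\phi=O(\epsilon^2)$, while $\xi$ and $d$ are $O(\epsilon^{3/4})$.

These states are admissible. Applying the last estimate of Lemma 4.4 for $k_1/2$ steps gives $\phi_{k_1}=O(\epsilon^{N-1})$, so the state at $k_1$ is tuned. All the required inequalities, including $|\zeta_k|<\lambda$, hold strictly. By continuity they persist for $z^0$ near $0$. ∎

**Lemma 4.7** (The switch). *Suppose that the state at $k_0-1$ is tuned and that $b_{k_0}>x_{k_0}^{M+1}$. Then $\|K(u^k)-f\|<1/2$ for all large $k$.*

*Proof.* Put $x_*=x_{k_0}$. By Lemma 4.3 and descent, $2E(u^k)\le1+O(x_*^N)$ for $k\ge k_0$. For these $k$ it follows that

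$$|b|\le2,\qquad|\langle c,w\rangle-bw_{I_0}|=O(x_*^M+|b|). \tag{4.10}$$

We claim that $\|U-\bar U\|\le2x_*$ and $\|\omega-\bar\omega\|\le x_*^{3/2}$ for $k_0\le k\le k_0+x_*^{-1/3}$. While these bounds hold,

$$\nabla_\omega E=A_b(\omega-\bar\omega)+O(x_*^2),\qquad\nabla_UE=e\bar U+O(x_*^{5/2}).$$

Here $A_b$ is obtained from $A$ by subtracting $b$ from the entry $I_0$ of $\bar c$, so $\mathrm{Id}\preceq A_b\preceq10\,\mathrm{Id}$. Hence $\omega-\bar\omega$ remains $O(x_*^2)$.

The entry $e$ is a $1$-Lipschitz function of $Z$ and is non-decreasing in $Z_{11}$. Subtracting $\tau e$ from $Z_{11}$ therefore does not increase $|e|$, and so $|e^+|\le|e|+O(x_*^{5/2})$. Summing twice gives $e=O(x_*^{13/6})$ and $\|U_k-U_{k_0}\|=O(x_*^{11/6})$. This proves the claim by induction. It also shows that all residuals except the last are $O(x_*^2)$ on this range.

If $b\ge x_*^{M+1}$, then (4.8), (4.10) and $w_{I_0}=O(x_*^2)$ give

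$$b^+=b\,\big(1+2\tau(1-b^2)+O(x_*)\big).$$

While $b^2\le2/3$, the factor lies between $1+\tau/2$ and $1.2$. Since $b_{k_0}$ is small, we reach $2/3<b^2\le1$ after $O(\log(1/x_*))$ steps. At that point $\|K(u)-f\|\le1/3+O(x_*^2)<1/2$, and descent preserves this bound. ∎

### 4.3 The main result

**Theorem 4.8** (Undecidability). *Let $K$, $\tau_0$ and the undecidable set $\mathcal H$ be as above. For every compact $\mathcal P\subset(0,\tau_0]\times(0,\infty)$ there is a computable sequence of rational data $f_j\in\mathcal F$ with the following property. For all $(\tau,\alpha)\in\mathcal P$ and all $j$, the iteration (3.1) for the data $f_j$, started from $u^0=q^0=0$, converges with finite length. Moreover:*

*(i) If $j\notin\mathcal H$, then $b_k=0$ and $\|K(u^k)-f_j\|\ge1$ for all $k$, and $u^k\to\bar u$.*

*(ii) If $j\in\mathcal H$, then $\|K(u^k)-f_j\|<1/2$ for all large $k$.*

*The same holds for all initial states $z^0$ in a neighbourhood of $0$, which may depend on $j$, $\tau$ and $\alpha$.*

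*Proof.* Convergence is Proposition 3.3. Define $f_j$ by taking $a=a_j$ in $P$ and $\epsilon=\epsilon_0\delta_j^2$, where $\epsilon_0>0$ is a small rational number depending only on $\mathcal P$. This sequence is rational and computable.

Let $k_1$ be the index from Lemma 4.6. Suppose that the states at $k_1,\dots,k-1$ are tuned. Put $s_i=\log(x_{k_1}/x_i)$, and let $p(s)$ interpolate the points $(s_i,p_i)$, $k_1\le i\le k$, linearly. By Lemmas 4.5 and 4.6,

$$\|p(0)\|=O(\epsilon),\qquad\|p'(s)-V(p(s))\|=O\big(\sqrt\epsilon\,\exp(-s/2)\big).$$

For small $\epsilon_0$ this is (4.1), and Proposition 4.1(a) gives $\|p_k\|\le\gamma/2$. So the state at $k$ is tuned unless $|b_k|>x_k^{M+1}$. Summing the formula for $\Delta\zeta$ yields

$$\zeta_k=\frac{1+\lambda}\beta\int_0^{s_k}p^{(1)}\,ds+2\tau\sum_{i=k_1}^{k-1}b_i(1-b_i^2)+O(\sqrt\epsilon). \tag{4.11}$$

We have $(1+\lambda)\eta/\beta\le\lambda/4$, and we may assume that the error term is at most $\lambda/4$ in modulus. Note also that if the states remain tuned forever, then $\Delta s\ge hx^{N-2}/2$ forces $x_k\to0$ and $s_k\to\infty$.

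Let $j\notin\mathcal H$. Induction in (4.11), using Proposition 4.1(a) and (b), gives $|\zeta_k|\le\lambda/2$ and hence $b_k=0$. All states from $k_1$ on are tuned, so $u^k\to\bar u$. The last residual equals $-1$ throughout, which proves (i).

Let $j\in\mathcal H$. Induction in (4.11), using (a), gives $\zeta_k\ge-\lambda/2$ and hence $b_k\ge0$. If the states remained tuned forever, then (c) would give $\zeta_k\to\infty$, contradicting $|b_k|\le x_k^{M+1}$. So there is a first $k_0$ with $b_{k_0}>x_{k_0}^{M+1}$, and Lemma 4.7 proves (ii). ∎

**Remark 1.** The limit in (i) is a strict saddle, since $\partial_b^2E(\bar u)=-2$. Gradient descent with a small stepsize converges to a given strict saddle only from a null set of starting points [15]. The stability of (i) under changes of the initial state is thus due to the non-smooth Bregman term.

### 4.4 Limitations of the construction

The operator $K$ is artificial and its dimension is large. We assume exact arithmetic. The data $f_j$ are special, and we do not claim that the behaviour survives noise in them. The theorem also does not obstruct bounds on the time needed to make $\|\nabla E\|$ small, since the gradient is already very small on the plateau.

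## 5 Application to early stopping

The discrepancy principle stops the iteration once the norm of the residual is at most a given threshold.

**Corollary 5.1.** *Fix rational $\tau\in(0,\tau_0]$ and $\alpha>0$, and start from $u^0=q^0=0$. No algorithm performs any of the following tasks for all rational $f\in\mathcal F$.*

*(a) Decide whether the discrepancy principle, with a fixed threshold in $[1/2,1)$, ever stops the iteration.*

*(b) Return an index $k$ with $E(u^k)\le\lim_iE(u^i)+1/8$.*

*(c) Return a vector within distance $1/4$ of $\lim_iu^i$.*

*Proof.* Apply Theorem 4.8 with $\mathcal P=\{(\tau,\alpha)\}$. Each task would decide $\mathcal H$. For (a) this is immediate. For (b), we have $E(u^k)\ge1/2$ if $j\notin\mathcal H$ and $E(u^k)\le1/4$ if $j\in\mathcal H$, and $E(u^k)$ can be computed to any accuracy. For (c), the limit has $b=0$ in the first case and $b^2\ge1/2$ in the second. ∎

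In particular, the length of the plateaus that do end is not bounded by any computable function of the data.

**Remark 2** (Degree two is optimal). If $K$ is affine, then $E$ is convex and has a minimiser $\hat u$ that can be found by linear algebra. For $\tau\le1/L$, the standard convex estimate [11, Theorem 4.3] gives

$$E(u^k)-\min E\le\frac{\frac12\|\hat u\|^2+\tau R(\hat u)}{\tau k}$$

for the run from zero with a regulariser as above. This solves task (b) explicitly, to any accuracy.

## 6 Conclusions & Outlook

The convergence theorem of [5] admits no computable rate, even for one quadratic forward operator with exact data and the usual initialisation. A quantitative version needs further assumptions on the problem.

Our memory is read through the curvature of the set of rank-one matrices. We do not know whether the result holds, for small stepsizes and polynomial energies, when $R$ is the $\ell^1$-norm or the total variation. It is also open whether the particular operators of blind deconvolution and parallel MRI admit a computable rate.

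## Appendix A. Robust simulation of a counter machine

There is a counter machine whose set $\mathcal H$ of halting inputs is undecidable [16]. Represent its current instruction by additional counters with values $0$ or $1$, and let the halting instruction repeat forever. The run on input $j$ is then a sequence $n_i\in\mathbb N^\ell$ with $\|n_0\|_\infty\le j+1$. The last entry of $n_i$ is $1$ if the machine has halted and $0$ otherwise.

The increment $n_{i+1}-n_i\in\{-1,0,1\}^\ell$ depends only on $\sigma_i=\operatorname{sign}(2n_i-\mathbf 1)$. Multi-affine interpolation gives a polynomial map $\Theta$ with rational coefficients such that $\Theta(\sigma_i)=n_{i+1}-n_i$ and $\|\Theta\|_\infty\le1$ on $[-1,1]^\ell$.

Let $Y=(Y_c,Y_s,Y_l,Y_r)\in\mathbb R\times\mathbb R\times\mathbb R^\ell\times\mathbb R^\ell$. The first two entries form a clock, $Y_l$ is a latch and $Y_r$ is the register. Let $B=(B_c,B_s,B_l,B_r)$ be a vector of the same size, which will approximate $\operatorname{sign}Y$, and let $B_*$ be the last entry of $B_r$. Define

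$$\mathcal G(Y,B)=\Big(-Y_s,\ \ Y_c,\ \ Y_s(B_s+1)(B_r-Y_l),\ \ \tfrac12Y_s(B_s-1)\,\Theta(B_l)\Big).$$

Put $Y^j=(1,0,0,2n_0-\mathbf 1)$ and $T=j+T_0$, where $T_0$ is a large integer. In this appendix, constants in $O(\cdot)$ depend only on the machine.

**Lemma A.1.** *Let $T_0$ be large and let $Y$ be Lipschitz on $[t_0,t_1]$. Let $B=\tanh(tY+\Lambda)$ entrywise, where $\Lambda$ is continuous and $\|\Lambda\|_\infty\le1$. Suppose that*

$$|t_0-T|\le\mathrm e^{-T},\qquad\|Y(t_0)-Y^j\|\le\mathrm e^{-T},\qquad\|\dot Y-\mathcal G(Y,B)\|\le\mathrm e^{-t}\quad\text{a.e.}$$

*Then $\|Y\|_\infty\le3t$. If $j\notin\mathcal H$, then $1+B_*\le15\,\mathrm e^{-t}$. If the machine has halted by step $i$, then $B_*\ge0$ for $t\ge T+2\pi i+1$.*

*Proof.* The derivative of $\mathrm e^{-\mathrm it}(Y_c+\mathrm iY_s)$ has modulus at most $\mathrm e^{-t}$. Comparing this function with its value at $t_1$, we find $|Y_s-\varsigma|\le\mathrm e^{-t}$, where

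$$\varsigma(t)=\rho\sin(t-\varphi),\qquad\rho=1+O(\mathrm e^{-T}),\qquad\varphi=T+O(\mathrm e^{-T}).$$

The inequality $1-\tanh a\le2\mathrm e^{-2a}$ gives, entrywise,

$$|B-\operatorname{sign}Y|\le15\,\mathrm e^{-2t|Y|}. \tag{A.1}$$

With $\varsigma_\pm=\max(\pm\varsigma,0)$, it follows that $Y_s(B_s\pm1)=2\varsigma_\pm+O(\mathrm e^{-t}+|\varsigma|\mathrm e^{-2t|\varsigma|})$. This error has integral $O(t^{-2})$ over a period starting at $t$, and therefore total integral $O(1/T)$. As long as $\|Y_l\|_\infty\le2$, we thus have

$$\dot Y_l=2\varsigma_+(B_r-Y_l)+r_l,\qquad\dot Y_r=\varsigma_-\Theta(B_l)+r_r,\qquad\int(\|r_l\|+\|r_r\|)=O(1/T).$$

The first equation gives $\|Y_l\|_\infty\le1+O(1/T)$, so these formulas hold throughout.

Define the ideal register $\bar Y$ by $\bar Y=\rho(2n_0-\mathbf 1)$ for $t\le\varphi$, and by $\dot{\bar Y}=\varsigma_-\Theta(\sigma_i)$ on the period $[\varphi+2\pi i,\varphi+2\pi(i+1)]$. Since $\varsigma_-$ has integral $2\rho$ over a period, $\bar Y=\rho(2n_i-\mathbf 1)$ on the first half of that period. The initial difference $Y_r-\bar Y$ and the gap between $t_0$ and $\varphi$ cause errors $O(T\mathrm e^{-T})$.

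Consider the maximal initial interval on which $\|Y_r-\bar Y\|_\infty\le1/4$. On the first half of period $i$, (A.1) gives $B_r=\sigma_i+O(\mathrm e^{-t})$. The integral of $2\varsigma_+$ over this half exceeds $3$. At its end, therefore,

$$\|Y_l-\sigma_i\|_\infty\le3\mathrm e^{-3}+O(1/T)<1/4 .$$

On the second half, $Y_l$ changes by $O(1/T)$, so $\Theta(B_l)=\Theta(\sigma_i)+O(\mathrm e^{-t})$. Integrating over all periods gives $Y_r-\bar Y=O(1/T)$. The maximal interval is thus all of $[t_0,t_1]$, and the three claims follow from the form of $\bar Y$ and (A.1). ∎

*Proof of Proposition 4.1.* For $\Xi=(\mu,X,B)$ consider the system

$$\mu'=-\mu^5,\qquad X'=\mu^4\big(\mathcal G(X/\mu,B)-X\big),\qquad B'=\mu^2(1-B^2)\big(X+\mathcal G(X/\mu,B)\big), \tag{A.2}$$

where the last product is entrywise. It is polynomial because $\mathcal G$ has degree two in $Y$. In the coordinates

$$t=1/\mu,\qquad Y=X/\mu,\qquad\Lambda=\operatorname{artanh}B-tY$$

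it becomes $t'=t^{-3}$, $Y'=t^{-3}\mathcal G(Y,B)$, $\Lambda'=0$.

Let $\Xi_j=(1/T,\,Y^j/T,\,\tanh(TY^j))$. Suppose that a curve starts within $\mathrm e^{-T^4}$ of $\Xi_j$ and satisfies (A.2) with error at most $\mathrm e^{-T^4-s/2}$. Consider the maximal initial interval on which the new coordinates are defined and

$$t\ge T-1,\qquad\|Y\|_\infty\le4t,\qquad\|\Lambda\|_\infty\le1,\qquad|t^4-T^4-4s|\le1. \tag{A.3}$$

Under these bounds, the entries of $1-B^2$ are at least $\mathrm e^{-8t^2-2}$. For large $T_0$, the derivative of the change of coordinates therefore has norm at most $\mathrm e^{9t^2}$. In particular, the new coordinates start within $\mathrm e^{-2T}$ of $(T,Y^j,0)$.

By (A.3), the error in (A.2) is at most $\mathrm e^{-t^4/8}$, so in the new coordinates it is at most $\mathrm e^{-3t}$. Hence $t$ increases strictly. Using $t$ as the time, we obtain

$$\Big\|\frac{dY}{dt}-\mathcal G\Big\|\le\mathrm e^{-t},\qquad\Big\|\frac{d\Lambda}{dt}\Big\|\le\mathrm e^{-t},\qquad\Big|\frac{d(t^4-4s)}{dt}\Big|\le\mathrm e^{-t}.$$

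Together with Lemma A.1, this makes every inequality in (A.3) strict. So (A.3) holds along the whole curve, and $\|\Xi\|_\infty\le3$. If $j\notin\mathcal H$, then

$$\int(1+B_*)\,ds\le30\int_{T-1}^\infty t^3\mathrm e^{-t}\,dt. \tag{A.4}$$

If $j\in\mathcal H$, then $B_*\ge0$ for all large $s$.

Let $m=4\ell+6$ and choose a rational $\kappa\in(0,\gamma/(16m)]$. Let $G$ be the vector field for the variables $(p^{(1)},\kappa\Xi)$ given by (A.2) and

$$(p^{(1)})'=-p^{(1)}+\kappa(1+B_*).$$

Its degree does not depend on $\kappa$, and $G$ does not depend on $T_0$. Put $\delta_j=\kappa\,3^{-T^4}/2$. Let $a_j$ have first entry $0$, followed by a rational approximation of $\kappa\Xi_j$ to within $\delta_j$. Both sequences are computable, and $\|a_j\|\le1$.

If $p$ satisfies (4.1), write $a_j+p=(p^{(1)},\kappa\Xi)$. The preceding analysis applies to $\Xi$, and variation of constants gives

$$\Big|p^{(1)}(s)-\kappa\int_0^s\mathrm e^{s'-s}\big(1+B_*(s')\big)\,ds'\Big|\le3\delta_j\,\mathrm e^{-s/2}. \tag{A.5}$$

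Every entry of $p$ has modulus at most $8\kappa$, so $\|p\|\le\gamma/2$. Since $1+B_*>0$, integrating (A.5) yields

$$-6\delta_j\le\int_0^sp^{(1)}\le6\delta_j+\kappa\int_0^s(1+B_*).$$

For $T_0$ large in terms of $\eta$, this proves (a) and, with (A.4), also (b). If $j\in\mathcal H$, then (A.5) gives $\liminf_{s\to\infty}p^{(1)}(s)\ge\kappa$, which proves (c). ∎
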